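# An existence result for variational-like inequalities under weakened segmentary closedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoan proved an existence theorem for generalised variational-like inequalities with a kernel $\eta$ of type ql and a $0-\eta$ segmentary closed operator. Keeping the other hypotheses of that theorem, we weaken segmentary closedness in two ways. It need only be tested on sequences whose terms also satisfy the inequality against all earlier terms. If $\eta$ is of strict type ql, it need only be tested on nets that satisfy strict inequalities. For such kernels the two weakenings can be combined, provided that the space is reflexive, the feasible set is weakly compact, or the test set in the coercivity condition is a polytope. We also give an alternative continuity hypothesis, which holds for $\eta(y,x)=g(y)-g(x)$ with any $g$ of type ql.

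2020 *Mathematics subject classification*: primary 47J20; secondary 47H04, 49J40.

*Keywords and phrases*: variational-like inequality, operator of type ql, segmentary closedness, quasimonotonicity.

## 1. Introduction and preliminaries

In a variational-like inequality, a problem going back to Parida *et al.* [15], a kernel $\eta(y,x)$ takes the place of the displacement $y-x$. Kernels of the form $g(y)-g(x)$ lead to the general variational inequalities of Noor [14], for which László [12] introduced the operators of type ql.

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $X$, the mapping $T:K\to2^{X^*}$ has nonempty values, and $\eta:K\times K\to X$. We put
$$F(x,y)=\sup_{x^*\in T(x)}\langle x^*,\eta(y,x)\rangle$$
and study the following problem:
$$\text{find }x\in K\text{ such that }F(x,y)\ge0\text{ for all }y\in K.\tag{1.1}$$

Inoan [10, Theorem 2.1] solved (1.1) for kernels of type ql by means of an intersection theorem of Fakhar and Zafarani [7]. The hypothesis that controls weak limits there is $0-\eta$ segmentary closedness, a form of the condition of Brézis, Nirenberg and Stampacchia [4]. On weakly compact sets the latter is known to be needed only for sequences [2, Remark 2.12]. These conditions force the solution set to be weakly closed, and for this reason they exclude some continuous quasimonotone operators. Quasimonotone problems have a separate theory, based on local Minty solutions [1, 3, 5, 6].

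Our purpose is to weaken segmentary closedness so that it no longer has this consequence. The main step shows that, if $\eta$ is of strict type ql and (1.1) has no solution, then near every polytope in $K$ there is a point satisfying the inequality *strictly* on the whole polytope. Only the limits of such points have to be controlled. The resulting Theorem 2.1 contains [10, Theorem 2.1], and it also applies to quasimonotone mappings under the assumptions of Theorem 2.6. We retain upper semi-continuity on polytopes, so we do not recover [1] in full, since a sign condition along segments suffices there.

We write $\to$ and $\rightharpoonup$ for norm and weak convergence, and $\text{w-cl}$ for weak closure. A *polytope* is the convex hull of a nonempty finite set. For $L\subset K$, a *solution on $L$* is a point $x\in L$ with $F(x,y)\ge0$ for all $y\in L$.

**Definition 1.1** (see [10, 12]). The kernel $\eta$ is of *type ql* if for all $x,y,z\in K$ and $t\in(0,1)$ there is $\lambda\in[0,1]$ such that
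$$\eta((1-t)z+ty,x)=(1-\lambda)\eta(z,x)+\lambda\eta(y,x).$$
It is of *strict type ql* if one can always take $\lambda\in(0,1)$.

We allow $\eta(z,x)=\eta(y,x)$. Thus every kernel that is affine in the first variable is of strict type ql, and so is every kernel of type ql that is injective in that variable. For $\eta$ of strict type ql and $t\in(0,1)$,
$$F(x,z)\le0\ \text{ and }\ F(x,y)<0\quad\text{imply}\quad F(x,(1-t)z+ty)<0.\tag{1.2}$$
This sign property is used in [6, 8] to pass from local to global solutions.

**Lemma 1.2** [12, Theorem 3.2]. *If $\eta$ is of type ql, $x,z_1,\dots,z_n\in K$ and $z\in\operatorname{co}\{z_1,\dots,z_n\}$, then $\eta(z,x)\in\operatorname{co}\{\eta(z_1,x),\dots,\eta(z_n,x)\}$.*

The first notion below is that of [10], restricted to $K$. The other three are our replacements for it.

**Definition 1.3.** The mapping $T$ is *$0-\eta$ segmentary closed* if $F(x,y)\ge0$ whenever $x,y\in K$ and some net $x_i\rightharpoonup x$ in $K$ satisfies
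$$F(x_i,z)\ge0\quad\text{for all }i\text{ and all }z\in[x,y].\tag{1.3}$$
It is *segmentary quasi-closed* if this is required only when all the inequalities (1.3) are strict.

**Definition 1.4.** The mapping $T$ is *hull closed* if $F(x,y)\ge0$ whenever $x,y\in K$ and some sequence $x_n\rightharpoonup x$ in $K$ satisfies
$$F(x_n,z)\ge0\quad\text{for all }n\text{ and all }z\in\operatorname{co}\{x,y,x_1,\dots,x_{n-1}\}.\tag{1.4}$$
It is *hull quasi-closed* if this is required only when all the inequalities (1.4) are strict.

A $0-\eta$ segmentary closed mapping is both segmentary quasi-closed and hull closed. Each of these two properties implies hull quasi-closedness.

Two more lemmas will be needed. The first is the Kakutani–Fan–Glicksberg theorem.

**Lemma 1.5** [9]. *Let $Q$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $Q\to2^Q$ with closed graph and nonempty convex values has a fixed point.*

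The second adapts Whitley's proof of the Eberlein–Šmulian theorem [17].

**Lemma 1.6.** *Let $L\subset X$ be nonempty and convex, and let $E\subset L$ be weakly compact. Suppose that a nonempty set $S(C)\subset E$ is given for every polytope $C\subset L$, with $S(C')\subset S(C)$ whenever $C\subset C'$. Then there is $x\in E$ such that, for every $y\in L$, some sequence $x_n\rightharpoonup x$ satisfies*
$$x_n\in S(\operatorname{co}\{x,y,x_1,\dots,x_{n-1}\})\quad\text{for all }n.$$

*Proof.* The weakly compact sets $\text{w-cl}\,S(C)$ have the finite intersection property. Let $x$ belong to all of them, and fix $y\in L$.

We construct $x_n$ together with increasing finite subsets $\Psi_n$ of the unit ball of $X^*$. Given $x_1,\dots,x_{n-1}$, choose $\Psi_n\supset\Psi_{n-1}$ so that
$$\max_{\psi\in\Psi_n}|\langle\psi,v\rangle|\ge\tfrac12\|v\|\quad\text{for }v\in Y_n=\operatorname{span}\{x,x_1,\dots,x_{n-1}\}.$$
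Then choose $x_n\in S(\operatorname{co}\{x,y,x_1,\dots,x_{n-1}\})$ with $|\langle\psi,x_n-x\rangle|<1/n$ for all $\psi\in\Psi_n$.

Let $Y$ be the norm closure of $\bigcup_nY_n$ and let $\Psi=\bigcup_n\Psi_n$. By continuity, $\sup_{\psi\in\Psi}|\langle\psi,v\rangle|\ge\|v\|/2$ on $Y$. If $u$ is a weak cluster point of $(x_n)$, then $u-x$ lies in $Y$ and is annihilated by $\Psi$, so $u=x$. Since $E$ is weakly compact, $x_n\rightharpoonup x$. □

## 2. The existence theorem

For ease of comparison, (H2)–(H7) are numbered as in [10, Theorem 2.1]. The remaining hypothesis of that theorem, (H1), is $0-\eta$ segmentary closedness.

**Theorem 2.1.** *Assume the following:*

- (H2) *the values of $T$ are weakly\* compact;*
- (H3) *on each polytope in $K$, $T$ is upper semi-continuous into $X^*$ with the weak\* topology;*
- (H4) *there are nonempty weakly compact sets $B,D\subset K$, with $B$ convex, such that every $x\in K\setminus D$ satisfies $F(x,z)<0$ for some $z\in\operatorname{co}(B\cup\{x\})$;*
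- (H5) *$\eta$ is of type ql;*
- (H7) *$\langle x^*,\eta(x,x)\rangle\ge0$ whenever $x\in K$ and $x^*\in T(x)$.*

*Assume also one of these two conditions:*

- (H6) *given a polytope $C\subset K$ and $z,x\in C$, there is $z'\in C$ such that $\eta(z',x_i)\to\eta(z,x)$ for all nets $x_i\to x$ in $C$;*
- (H6′) *for all $y,z\in K$, the function $\eta(y,\cdot)-\eta(z,\cdot)$ is norm continuous on each polytope in $K$.*

*Then (1.1) has a solution in each of the following cases:*

- (a) *$T$ is hull closed;*
- (b) *$\eta$ is of strict type ql and $T$ is segmentary quasi-closed;*
- (c) *$\eta$ is of strict type ql, $T$ is hull quasi-closed, and either $B$ is a polytope or $K$ meets every closed ball in a weakly compact set.*

The last alternative in (c) holds when $X$ is reflexive or $K$ is weakly compact.

*Proof.* (i) We first assign to every polytope $C\subset K$ a nonempty compact set $Z(C)$ of solutions on $C$. For polytopes $C\subset C'\subset K$ and $t\in(0,1)$, write
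$$C_t=(1-t)C+tC'.$$
This is a polytope with $C\subset C_t\subset C'$. When $\eta$ is of strict type ql, the assignment will also satisfy
$$Z(C')\cap C\subset Z(C),\tag{2.1}$$
$$\text{if }w\in Z(C_t)\text{ and }F(w,z)\le0\text{ for some }z\in C,\text{ then }w\in Z(C').\tag{2.2}$$
By (H2) and (H3), $T(C)$ is weakly\* compact. It therefore lies in a ball $M=\{x^*:\|x^*\|\le r\}$, which we equip with the weak\* topology.

*Suppose that* (H6) *holds.* Let $Z(C)$ be the set of all solutions on $C$. Take $x\in C\setminus Z(C)$, a point $z\in C$ with $\alpha=F(x,z)<0$, and $z'$ as in (H6). By (H3), for $w\in C$ near $x$ we have $\langle x^*,\eta(z,x)\rangle<\alpha/2$ for all $x^*\in T(w)$. Hence
$$F(w,z')\le\alpha/2+r\|\eta(z',w)-\eta(z,x)\|<0$$
for $w$ in a neighbourhood of $x$ in $C$. In particular, $Z(C)$ is closed.

If $Z(C)$ were empty, finitely many such open neighbourhoods, with associated points $z'_j$, would cover $C$. Let $(\varphi_j)$ be a subordinate partition of unity. Brouwer's theorem gives $w=\sum_j\varphi_j(w)z'_j$, and $F(w,z'_j)<0$ whenever $\varphi_j(w)>0$. Lemma 1.2 then yields $F(w,w)<0$, contrary to (H7).

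Property (2.1) is immediate. In the situation of (2.2), a point $y\in C'$ with $F(w,y)<0$ would give $F(w,(1-t)z+ty)<0$ by (1.2). This is impossible because $(1-t)z+ty\in C_t$.

*Suppose instead that* (H6′) *holds.* For $w\in C$, let $\widetilde T(w)\subset M$ be the weak\* closed convex hull of $T(w)$. Replacing $T$ by $\widetilde T$ changes neither $F$ nor the validity of (H7).

The graph of $\widetilde T$ is closed in $C\times M$. Indeed, if $x^*\notin\widetilde T(w)$, there are $v\in X$ and $\beta\in\mathbb R$ with $\langle x^*,v\rangle>\beta>\langle u^*,v\rangle$ for all $u^*\in T(w)$. By (H3), $\langle\cdot,v\rangle\le\beta$ on $\widetilde T(w')$ for all $w'\in C$ near $w$, so a neighbourhood of $(w,x^*)$ misses the graph.

Let $V$ be the set of vertices of $C$. For $(w,x^*)\in C\times M$, let $\Phi(w,x^*)$ be the convex hull of those vertices that minimise $\langle x^*,\eta(\cdot,w)\rangle$ over $V$. By (H6′), the functions
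$$(w,x^*)\mapsto\langle x^*,\eta(v,w)-\eta(v',w)\rangle,\qquad v,v'\in V,$$
are continuous on $C\times M$. A vertex that is not minimising at one pair is thus not minimising at nearby pairs, so $\Phi$ has closed graph. By Lemma 1.5, the mapping
$$(w,x^*)\mapsto\Phi(w,x^*)\times\widetilde T(w)$$
has a nonempty compact set of fixed points. Let $Z(C)$ be the projection of this set onto $C$.

At a fixed point $(w,x^*)$, put $\mu=\min_{v\in V}\langle x^*,\eta(v,w)\rangle$. By Lemma 1.2, $\langle x^*,\eta(y,w)\rangle\ge\mu$ for all $y\in C$, with equality on $\Phi(w,x^*)$. As $w\in\Phi(w,x^*)$, (H7) gives $\mu\ge0$. Thus $w$ is a solution on $C$.

Now let $\eta$ be of strict type ql. The set of minimisers of $\langle x^*,\eta(\cdot,w)\rangle$ over $C$ is convex. If it contains an inner point of a segment in $C$, it contains both endpoints. It is therefore a face of $C$, and so equals $\Phi(w,x^*)$. Consequently, a point $w\in C$ lies in $Z(C)$ exactly when it minimises $\langle x^*,\eta(\cdot,w)\rangle$ over $C$ for some $x^*\in\widetilde T(w)$. This proves (2.1).

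For (2.2), take such an $x^*$ for $w\in Z(C_t)$. Then
$$0\le\langle x^*,\eta(w,w)\rangle\le\langle x^*,\eta(z,w)\rangle\le F(w,z)\le0.$$
If $\langle x^*,\eta(\cdot,w)\rangle$ were negative at some $y\in C'$, it would be negative at $(1-t)z+ty\in C_t$. Hence $w$ also minimises it over $C'$, as required.

(ii) Suppose that $\eta$ is of strict type ql, $L\subset K$ is convex, and there is no solution on $L$. We claim that for every polytope $C\subset L$ and every $\varepsilon>0$ there are a polytope $\widehat C$, with $C\subset\widehat C\subset L$, and a solution $w$ on $\widehat C$ such that
$$\operatorname{dist}(w,C)<\varepsilon\quad\text{and}\quad F(w,z)>0\ \text{ for all }z\in C.\tag{2.3}$$

Let $C'$ run through the directed family of polytopes with $C\subset C'\subset L$. By (2.1), the compact sets $Z(C')\cap C$ decrease as $C'$ increases. A point common to all of them would be a solution on $L$. Hence $Z(C')\cap C=\emptyset$ for some $C'$, and $\delta=\operatorname{dist}(Z(C'),C)$ is positive.

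Choose $t\in(0,1)$ with $t\operatorname{diam}C'<\min\{\delta,\varepsilon\}$, put $\widehat C=C_t$, and take $w\in Z(C_t)$. Then $\operatorname{dist}(w,C)\le t\operatorname{diam}C'$, so $w\notin Z(C')$. Now (2.2) gives (2.3).

For the remaining steps, define for each polytope $C\subset K$
$$\Gamma(C)=\{w\in K:F(w,z)\ge0\text{ for all }z\in C\},$$
and define $\Gamma_>(C)$ in the same way with strict inequalities. By (H4), every solution on a convex set containing $B$ lies in $D$.

(iii) Assume (a). Let $L\subset K$ be nonempty, convex and weakly compact. By (i), $S(C)=\Gamma(C)\cap L$ is nonempty for every polytope $C\subset L$. Lemma 1.6 with $E=L$, together with hull closedness, gives a solution on $L$.

For a polytope $C\subset K$, apply this to the weakly compact set $L=\operatorname{co}(B\cup C)$. We obtain $\Gamma(C)\cap D\ne\emptyset$. A second application of Lemma 1.6 and hull closedness, with $L=K$, $E=D$ and $S(C)=\Gamma(C)\cap D$, gives a solution of (1.1).

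(iv) Assume (b), and suppose that (1.1) has no solution. Put $W(C)=\text{w-cl}\,\Gamma_>(C)$. Step (ii) with $L=K$ and the compactness of $C$ show that $W(C)\cap C\ne\emptyset$. Segmentary quasi-closedness says that, for $x,y\in K$,
$$x\in W([x,y])\quad\text{implies}\quad F(x,y)\ge0.\tag{2.4}$$

Fix a polytope $C_0\subset K$ and let $L=\operatorname{co}(B\cup C_0)$. The weakly compact sets $W(C)\cap L$, for polytopes $C\subset L$, have the finite intersection property. By (2.4), a common point of these sets is a solution on $L$, so it lies in $W(C_0)\cap D$.

Since $C_0$ was arbitrary, the weakly compact sets $W(C)\cap D$, for polytopes $C\subset K$, also have the finite intersection property. By (2.4), a common point solves (1.1), a contradiction.

(v) Assume (c), and again suppose that (1.1) has no solution. It suffices to prove that
$$\Gamma_>(C)\cap D\ne\emptyset\quad\text{for every polytope }C\subset K.\tag{2.5}$$
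Indeed, Lemma 1.6 with $L=K$ and $E=D$, together with hull quasi-closedness, then produces a solution.

If $B$ is a polytope, apply (ii) with $L=K$ to the polytope $\operatorname{co}(B\cup C)$. The resulting point lies in $\Gamma_>(C)$ and is a solution on a convex set containing $B$. This proves (2.5).

In the other case, choose $R$ such that $B\cup C$ lies in the open ball of radius $R$ about $0$. The set $L=\{x\in K:\|x\|\le R\}$ is weakly compact, and there is a solution $w$ on $L$. For otherwise (ii) would give $\Gamma_>(C')\cap L\ne\emptyset$ for all polytopes $C'\subset L$, and Lemma 1.6 with hull quasi-closedness would yield such a solution after all. Since $B\subset L$, we have $w\in D$.

As $w$ does not solve (1.1), $F(w,y)<0$ for some $y\in K$. If $F(w,z)\le0$ for some $z\in C$, then $(1-t)z+ty\in L$ for small $t>0$, and (1.2) contradicts the choice of $w$. Hence $w\in\Gamma_>(C)$, which proves (2.5). □

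Case (a) already contains [10, Theorem 2.1]. We do not know whether the additional assumption on $B$ or $K$ in (c) can be omitted.

**Remark 2.2.** Hull quasi-closedness is strictly weaker than each of the other three closedness properties, even for continuous single-valued operators and $\eta(y,x)=y-x$. In $X=\ell^2$, with unit vectors $e_k$ and coordinates $x^k$, let
$$K=\{x:\|x\|\le2,\ x^1\ge0\},\qquad T(x)=e_1+b(x)(x-3e_1),\qquad b(x)=(1-\|x\|^2)^2.$$
Hypotheses (H2)–(H7) hold, with $D=K$.

Let $x_n\rightharpoonup x$ satisfy (1.4) strictly. If a subsequence converges in norm, then $F(x,y)\ge0$ by continuity. Otherwise, passing to a subsequence, we may suppose that $\|x_n-x\|\to d>0$. If we let $n\to\infty$ and then $m\to\infty$, both
$$\langle x_m-3e_1,x_n-x_m\rangle\quad\text{and}\quad\langle x_n-3e_1,x_m-x_n\rangle$$
tend to $-d^2$. Since $b\ge0$, it follows that $F(x_m,x_n)+F(x_n,x_m)\le0$ for some $m$ and all large $n$. But $F(x_n,x_m)>0$ for $n>m$, and $F(x_m,x_n)\to F(x_m,x)>0$, a contradiction. So $T$ is hull quasi-closed and case (c) applies.

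The other conditions fail for this operator.

1. Every $e_n$ with $n\ge2$ solves (1.1), while $F(0,e_1)=-2$. Hence $T$ is not hull closed, and the solution set is not weakly closed. In particular, $z\mapsto\Gamma(\{z\})$ is not transfer-closed valued [16] for the weak topology.
2. For $0\le s\le1/2$, the vector $T(se_1)$ is a negative multiple of $e_1$. Take $x=e_1/2$, $y=e_1$ and $x_n=s_ne_1+(1-s_n^2)^{1/2}e_{n+1}$, where $0\le s_n<1/2$ and $s_n\to1/2$. Then (1.3) holds strictly and $F(x,y)<0$. Hence $T$ is not segmentary quasi-closed.
3. We have $F(e_1,2e_1)=1$ and $F(2e_1,e_1)=8$, so $T$ is not quasimonotone.
4. Intersectional closedness [13], that is, the identity $\text{w-cl}\bigcap_z\Gamma(\{z\})=\bigcap_z\text{w-cl}\,\Gamma(\{z\})$, fails at $e_1/4$. This point lies in $\Gamma(\{z\})$ if $z^1\le1/4$, and otherwise it is the weak limit of the points $(e_1+\sqrt{15}\,e_n)/4\in\Gamma(\{z\})$, $n\ge2$. However, a solution with $b(x)=0$ has $x^1=0$. A solution with $b(x)>0$ is the projection onto $K$ of a multiple of $e_1$, so it lies on $[0,2e_1]$ and has $x^1>1/2$ by item 2.

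**Remark 2.3.** Two limitations of (b) and (c) cannot be removed. Let $K$ be the unit ball of $\ell^2$, and let
$$f(x)=((1-\|x\|^2)^{1/2},x^1,x^2,\dots)$$
be the familiar Kakutani-type self-map of $K$ without fixed points.

First, strict type ql cannot be replaced by type ql. Take $T(x)=\{e_1\}$ and $\eta(y,x)=\min\{0,\langle x-f(x),y-x\rangle\}e_1$. Then (H2)–(H7) hold. Since $F\le0$, both quasi-closedness conditions hold vacuously. Yet $F(x,f(x))<0$ for every $x$.

Second, it is not enough to test sequences for which the left side of (1.4) is bounded below by a positive constant, and the same applies to nets in (1.3). Take $\eta(y,x)=y-x$ and $T(x)=\Lambda(x-f(x))$, where $\Lambda e_k=e_k/k$. Since $T(K)$ is relatively norm compact, $F(x_i,x)\to0$ whenever $x_i\rightharpoonup x$ in $K$, so there would be nothing to test. As $T$ has no zeros, a solution would satisfy $\|x\|=1$ and $T(x)=-\mu x$ with $\mu>0$. Comparing coordinates successively gives $x=0$, so there is no solution.

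**Remark 2.4.** For $\eta(y,x)=g(y)-g(x)$, hypothesis (H6) forces $g$ to be continuous on polytopes, whereas (H6′) always holds. Step (i) therefore shows that, under (H2) and (H3), the general variational inequality on a polytope is solvable for every $g$ of type ql, continuous or not. For an instance of Theorem 2.1 in which (H6) fails, take $K=[-1,1]$, $g(u)=u+\operatorname{sgn}u$ and any continuous real function $T$. Here $F(x,y)$ has the sign of $T(x)(y-x)$, so $T$ is $0-\eta$ segmentary closed.

We turn to the relation with generalised monotonicity. In [10, Theorem 2.5], segmentary closedness is deduced from algebraic pseudomonotonicity by Minty's argument. The same argument gives hull quasi-closedness from quasimonotonicity. We allow an additional dependence on the unknown, in the manner of the semi-pseudomonotone mappings of [11].

**Definition 2.5.** A mapping $G:K\to2^{X^*}$ is *$\eta$-quasimonotone* if, for all $x,y\in K$,
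$$\sup_{x^*\in G(x)}\langle x^*,\eta(y,x)\rangle>0\quad\text{implies}\quad\inf_{y^*\in G(y)}\langle y^*,\eta(y,x)\rangle\ge0.$$

**Theorem 2.6.** *Let $T(x)=A(x,x)$, where $A:K\times K\to2^{X^*}$ has nonempty values. Assume the following:*

- (C1) *$A(u,\cdot)$ is $\eta$-quasimonotone for each $u\in K$;*
- (C2) *for all $x,y\in K$, the function $h(t)=\sup_{z^*\in A(x,(1-t)x+ty)}\langle z^*,\eta(y,x)\rangle$ on $[0,1]$ is upper semi-continuous at $0$;*
- (C3) *$\eta$ is of strict type ql and $\eta(x,x)=0$ for all $x\in K$;*
- (C4) *if $x_n\rightharpoonup x$ in $K$ and $z\in K$, then $\eta(z,x_n)\rightharpoonup\eta(z,x)$;*
- (C5) *if $x_n\rightharpoonup x$ in $K$, $z\in K$ and $z^*\in A(x,z)$, then there are $z_n^*\in A(x_n,z)$ with $z_n^*\to z^*$.*

*Then $T$ is hull quasi-closed. Consequently, (1.1) is solvable if the other assumptions of Theorem 2.1(c) hold.*

*Proof.* Let $x_n\rightharpoonup x$ satisfy (1.4) strictly. Fix $t\in(0,1)$, put $z=(1-t)x+ty$, and take $z^*\in A(x,z)$ and $z_n^*$ as in (C5). Since $F(x_n,z)>0$, condition (C1) with $u=x_n$ gives
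$$\langle z_n^*,\eta(z,x_n)\rangle\ge0.$$
By (C4) and the norm convergence of $(z_n^*)$, we obtain $\langle z^*,\eta(z,x)\rangle\ge0$. By (C3), $\eta(z,x)=\lambda\eta(y,x)$ with $\lambda>0$, so $h(t)\ge0$. Finally, (C2) yields
$$F(x,y)=h(0)\ge\limsup_{t\downarrow0}h(t)\ge0.\qquad\square$$

**Remark 2.7.** Segmentary closedness and quasimonotonicity may also hold on different parts of $K$. Let $\eta$ be of type ql and norm-to-weak continuous in the first variable. Suppose that $K=K_0\cup K_1\cup\dots\cup K_p$, with arbitrary sets $K_j$, and that:

- the implication defining $0-\eta$ segmentary closedness holds for sequences in $K_0$, with $x,y\in K$;
- $\min\{F(u,v),F(v,u)\}\le0$ whenever $u,v\in K_j$ and $j\ge1$.

Then $T$ is hull quasi-closed. To see this, let $x_n\rightharpoonup x$ satisfy (1.4) strictly. After passing to a subsequence, all terms lie in one set $K_j$. The set $\{z\in K:F(x_1,z)\le0\}$ is convex and norm closed, hence weakly closed, and it does not contain $x$. Therefore $F(x_1,x_n)>0$ and $F(x_n,x_1)>0$ for large $n$. This forces $j=0$, and so $F(x,y)\ge0$.
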